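# Adaptive Q-learning with many covariates and few non-responders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subjects for whom the two last-stage treatments are equivalent make Q-learning non-regular. Goldberg, Song and Kosorok proposed using these non-responders to find the direction of the treatment effect vector exactly, for a fixed law in a fixed dimension. We extend this oracle property to $k$-sparse effects with $q$ covariates, where $q$ may far exceed the sample size $n$ and the fraction $\rho$ of non-responders may tend to zero. We assume sub-Gaussian covariates, an effect vector with norm bounded away from zero, non-responders spread over the whole indifference hyperplane, and an initial estimator with the usual sparse rate. Let $\alpha=1/2$ under the standard margin condition, and let $\alpha\in(1/2,1]$ if the responders' covariate law is $\alpha$-Hölder in Hellinger distance under shifts in one direction that changes the effect. A polynomial-time estimator then equals the oracle estimator with probability tending to one, provided $\rho$ exceeds $(k\log q/n)^{(2\alpha+1)/4}$ by a polylogarithmic factor. No lower bound on the nonzero coefficients is needed. For every $\alpha$, the exponent is optimal among statistical query algorithms with polynomially many queries, when $k$ is at least a large multiple of $\log^3(nq)$. Under moment and dimension conditions on the other regressors, the estimators at both stages are root-$n$ asymptotically normal.

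*Keywords and phrases:* Dynamic treatment regimes, oracle property, Q-learning, sparsity, statistical queries.

## 1. Introduction

Patients with chronic diseases are treated in stages, and each decision can use what has been observed so far. A dynamic treatment regime is a sequence of rules for these decisions [16]. Q-learning estimates the best regime by regressions fitted backwards in time. The recorded history often has many more variables than the study has patients.

Each backward step maximizes over treatments. If the last-stage treatments are equivalent for a positive fraction of the population, the earlier coefficients are non-regular [19]. In a linear model the covariates of these *non-responders* lie on a hyperplane, called the indifference hyperplane. They are therefore also informative, since each gives a noiseless linear equation for the treatment effect vector. The difficulty is that we do not know who they are.

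Approaches to non-regularity include thresholding [4, 15], adaptive confidence intervals [13] and softmax smoothing [25]. Sparse high-dimensional Q-learning is studied in [5, 26], where the oracle is one that knows the relevant variables. Song et al. [21] identify the non-responders when the covariates take finitely many values. Goldberg, Song and Kosorok [10, Theorem 4.3] treat continuous covariates and a stronger oracle, which knows the direction of the effect vector. In both [10] and [21] the dimension and the fraction of non-responders are fixed.

We ask how many non-responders are needed to match this stronger oracle in high dimension. The weights of [10] select a slab around an estimated hyperplane. If the initial estimator has error $h$, the slab can contain a fraction $h$ of the responders, which suggests that $\rho$ must exceed $h$. We show that fewer non-responders suffice when the responders have a smooth law, because their contributions on the two sides of the hyperplane nearly cancel. Our procedure uses this cancellation to move and narrow the slab repeatedly. It then solves one linear program.

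We prove three results under the conditions of Sections 3 and 4. First, the direction of the effect vector is recovered exactly when $\rho$ exceeds $h^{\alpha+1/2}$ by logarithmic factors, where $h$ can be of order $(k\log q/n)^{1/2}$. Second, the effect vector is then estimated at the rate $n^{-1/2}$ whatever $k$ and $q$ are, and both stages are asymptotically normal if the other regressors are few enough. Third, unless $k$ is very small, no efficient statistical query algorithm improves the exponent, for any $\alpha\in[1/2,1]$.

Several ingredients come from robust estimation. Exact recovery by $\ell_1$ minimization is developed in [3, 17] and, for hyperplanes, in [22]. We use the sine score of Andrews [1], a decreasing bandwidth as in graduated non-convexity [2], and hard thresholding at an enlarged sparsity level [11]. The closest lower bounds concern regression with a Gaussian design. Diakonikolas et al. [7] consider arbitrary independent contamination, which corresponds to $\alpha=1/2$. They show that efficient statistical query algorithms need sample size about $\sqrt k/\rho^2$, against a known upper bound $k/\rho^2$. From them we take the idea of hiding an atom in a law that looks Gaussian at a coarser scale. Compton and Schramm [6] give algorithms for heteroskedastic regression and a statistical query lower bound for improving on least squares. Regression with some noiseless responses and Gaussian noise on the rest is a special case of $\alpha=1$, and we claim no priority for that case. Our contribution is the threshold over the whole smoothness scale, for sparse effects and without Gaussian or independence assumptions, and the oracle property that follows from it.

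Section 2 sets up the problem and Section 3 describes the procedure. The results are in Section 4, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Q-learning and the non-regularity problem

We observe $n$ independent, identically distributed trajectories. At stage $t=1,2$, the history is $\mathbf S_t$, the treatment is $A_t\in\{-1,1\}$ and the reward is $R_t$. The working model is
$$Q_t(\mathbf S_t,A_t;\theta_t)=\beta_t'S_{t(1)}+A_t\psi_t'S_{t(2)}=\theta_t'Z_t ,$$
where $S_{t(1)}$ and $S_{t(2)}$ are functions of $\mathbf S_t$, $\theta_t=(\beta_t',\psi_t')'$ and $Z_t=(S_{t(1)}',A_tS_{t(2)}')'$. Let $\theta_t^*$ minimize $E(Y_t-\theta_t'Z_t)^2$, where
$$Y_2=R_2,\qquad Y_1=R_1+\beta_2^{*\prime}S_{2(1)}+|\psi_2^{*\prime}S_{2(2)}| .\tag{1}$$
Put $\varepsilon_t=Y_t-\theta_t^{*\prime}Z_t$, so that $EZ_t\varepsilon_t=0$. The model need not be correct. Q-learning estimates $\theta_2^*$, substitutes the estimate in (1), and regresses the result on $Z_1$.

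Let $p$ be the dimension of $S_{2(1)}$, and write
$$S=S_{2(2)}\in\mathbb R^q,\qquad \psi^*=\psi_2^*,\qquad \Delta=\psi^{*\prime}S,\qquad \rho=P(\Delta=0)<1 .$$
The non-regular case is $\rho>0$. Denote by $P_0$ and $P_1$ the laws of $S$ given $\Delta=0$ and given $\Delta\ne0$, and by $E_0,E_1$ the corresponding expectations.

The *oracle estimator* $\theta_2^\circ$ is least squares, on the whole sample, subject to $\psi_2\in\operatorname{span}(\psi^*)$. It is a regression on the $p+1$ variables $W=DZ_2$, where $D=\operatorname{diag}(I_p,\psi^{*\prime}/\|\psi^*\|)$. Its influence function is
$$F_2=D'(EWW')^{-1}W\varepsilon_2 .$$
Theorem 4.3 of [10] concerns a fixed law with bounded $S$ and a margin condition. It states that, when $\rho>0$, a penalized estimator of $\psi^*$ lies in $\operatorname{span}(\psi^*)$ with probability tending to one, and that the estimator of $\theta_2^*$ has asymptotic covariance $\operatorname{Cov}(F_2)$. When $\rho=0$, the limit law is that of least squares.

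## 3. Multiscale adaptive Q-learning

Fix $K\ge2$ and $\alpha\in[1/2,1]$. A random vector $X$ is *$K$-sub-Gaussian* if $E\exp\{(u'X)^2/K^2\}\le2$ for all unit vectors $u$. The Hellinger distance is $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$. We assume the following.

(C1) $\psi^*$ has at most $k$ nonzero entries, $1\le k\le q$, and $\|\psi^*\|\ge1/K$. The vector $S$ is $K$-sub-Gaussian under $P_1$ and, if $\rho>0$, under $P_0$.

(C2) If $\rho>0$, then $E_0(u'S)^2\ge\|u\|^2/K^2$ for all $u\perp\psi^*$.

(C3) If $\alpha=1/2$, then $P_1(|\Delta|\le x)\le Kx$ for all $x>0$. If $\alpha>1/2$, there is a unit vector $a$ with $a'\psi^*\ge1/K$ such that $d_H(P_1,P_1^{x})\le K|x|^\alpha$ for all $x$, where $P_1^x$ is the law of $S+xa$ under $P_1$.

For $\alpha=1/2$, (C3) is the margin condition (A2) of [10]. For $\alpha=1$, it holds if one covariate, with coefficient bounded away from zero, has bounded Fisher information for location given the others, among responders. The other covariates may be discrete and may include an intercept. Apart from these conditions, $P_0$ and $P_1$ are unknown and unrelated.

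The procedure has a bandwidth $h$ and a penalty level $\eta$. Set $s=K^{-11}/128$ and $k'=\min(q,\lceil2k/s^4\rceil)$; we have not optimized these constants. Let $\mathcal T$ keep the $k'$ largest entries of a vector in absolute value and set the others to zero. Let $\|x\|_{(j)}$ be the Euclidean norm of the $j$ largest entries of $x$ in absolute value (of all entries if $j\ge q$). Define
$$\chi(z)=\sin(\pi z)\,1\{|z|\le1\},\qquad h_j=(1-s^2)^jh ,$$
and let $J$ be the first index with $h_J\le h^{3/2}$. Split the sample into three nearly equal parts.

**Step 1.** Compute an initial estimator $\hat\psi$, such as least squares or the lasso, from the first part. Put $w_0=\mathcal T\hat\psi$.

**Step 2.** Split the second part into $J$ nearly equal batches. For $j=0,\dots,J-1$, let $g_j$ be the average of $\chi(w_j'S_i/h_j)S_i$ over a new batch, and put
$$w_{j+1}=\mathcal T\big(w_j-sh_j\,g_j/\|g_j\|_{(3k')}\big),\tag{2}$$
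with the convention $0/0=0$.

**Step 3.** Let $n'$ be the size of the third part, and let $I$ be the set of its indices with $|w_J'S_i|\le h_J$. If $|I|<\eta n'$, declare the problem regular. Otherwise declare it non-regular and solve the linear program
$$\hat v=\operatorname*{argmin}_{v:\ w_J'v=1}\Big\{\frac1{n'}\sum_{i\in I}|v'S_i|+\frac{\eta}{\sqrt k}\|v\|_1\Big\}.\tag{3}$$

**Step 4.** In the non-regular case, let $\tilde\theta_2$ be least squares on the whole sample subject to $\psi_2\in\operatorname{span}(\hat v)$. In the regular case, apply the initial method to the whole sample. Obtain $\tilde\theta_1$ from $\tilde\theta_2$ as in ordinary Q-learning.

Steps 2–4 take polynomial time if the initial method does. From now on, $c$ and $C$ denote small and large positive constants that depend only on $K$ and $\alpha$, and $\ell=\log(1/h)$. The following lemma quantifies the cancellation among responders.

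**Lemma 3.1.** *Assume (C1) and (C3). Let $0<t\le h\le c$ and $\|w-\psi^*\|\le3h/s$. Then*
$$P_1(|w'S|\le t)\le\begin{cases}Ch\sqrt\ell,&\alpha=1/2,\\ Ct,&\alpha>1/2,\end{cases}\qquad\quad \big\|E_1[\chi(w'S/t)S]\big\|\le Ch^{\alpha+1/2}\ell .$$

## 4. Theoretical results

Our main theorem holds in finite samples, so the law may change with $n$.

**Theorem 4.1.** *Assume (C1)–(C3). Suppose that*
$$\sqrt{\frac{k\log(eq/k)}n}\le h\le c,\qquad \eta\ge Ch^{\alpha+1/2}\log^2(1/h),$$
*and that either $\rho=0$ or $\rho\ge C\eta$. Then the following hold with probability at least $1-P(\|\hat\psi-\psi^*\|>ch)-Ce^{-nh^2}$.*

*(i) Step 3 declares the problem non-regular if and only if $\rho>0$.*

*(ii) If $\rho>0$, then $\hat v$ is a positive multiple of $\psi^*$, and hence $\tilde\theta_2=\theta_2^\circ$.*

In case (ii), $\hat v$ has the same support and signs as $\psi^*$, however small the nonzero coefficients are. The sign of $\hat v'S$ also classifies every subject correctly, including the non-responders.

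**Corollary 4.2.** *Let (C1)–(C3) hold with fixed $K$ and $\alpha$ along a sequence of laws. Suppose that $\|\hat\psi-\psi^*\|=O_p(\delta_n)$, where $\delta_n\to0$ and $\delta_n^2\ge k\log(eq/k)/n$. Take*
$$h=\delta_n\log(1/\delta_n),\qquad \eta=\delta_n^{\alpha+1/2}\log^4(1/\delta_n).$$
*If $\rho=0$ for all $n$, or if $\rho/\eta\to\infty$, then (i) and (ii) hold with probability tending to one.*

When $p=O(k)$, the lasso has $\delta_n^2=k\log(eq)/n$ under the usual sub-Gaussian and eigenvalue conditions; see [24, Theorem 7.13] and [20]. Up to logarithms, the required fraction of non-responders is then
$$\Big(\frac{k\log q}{n}\Big)^{(2\alpha+1)/4}.$$
The exponent runs from $1/2$ under the margin condition to $3/4$ under finite Fisher information.

**Remark 4.3.** Consider a fixed law satisfying the assumptions of [10], with $\psi^*\neq0$. If $\rho>0$, suppose also that the non-responders span the indifference hyperplane. Then (C1)–(C3) hold with $k=q$, $\alpha=1/2$ and some $K$. Take least squares as the initial method, $h=n^{-1/4}$ and $\eta=n^{-1/8}$. With probability tending to one, $\tilde\theta_2$ is the oracle estimator if $\rho>0$ and least squares if $\rho=0$. This gives the identification and the limit law in [10, Theorem 4.3]. The proof shows that Step 2 and the thresholding can be omitted when $\alpha=1/2$, so $K$ need not be known here.

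The spanning condition is not stated in [10], but display (14) there uses it, and it cannot be dropped. Suppose that $u\ne0$ is orthogonal to $\psi^*$ and to the support of $P_0$. With Gaussian errors, the laws with effect vectors $\psi^*+xu$, $x\in\mathbb R$, are mutually absolutely continuous. For any estimator $\tilde\psi$, the events $\{\tilde\psi\in\operatorname{span}(\psi^*+xu)\setminus\{0\}\}$ are disjoint. So, for all but countably many $x$, exact identification has probability zero at every $n$.

We next give the limit laws at both stages. Let $\mathbb P_n$ be the empirical measure, and put
$$\bar Z_2=(S_{2(1)}',\operatorname{sign}(\Delta)S')',\qquad F_1=(EZ_1Z_1')^{-1}\{Z_1\varepsilon_1+E[Z_1\bar Z_2']F_2\}.$$

**Theorem 4.4.** *Assume the conditions of Corollary 4.2 with $\rho/\eta\to\infty$. Suppose that $Z_t$ and $\varepsilon_t$ are $K$-sub-Gaussian for $t=1,2$, that $Z_1$ has fixed dimension, and that the eigenvalues of $EZ_1Z_1'$ and $EWW'$ are at least $K^{-2}$. Suppose also that either*

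*(a) $p^2=o(n)$, or*

*(b) $p=o(n)$, $E(\varepsilon_2\mid\mathbf S_2,A_2)=0$ and $E(\varepsilon_2^2\mid\mathbf S_2,A_2)\le K^2$.*

*Then $\|\tilde\psi_2-\psi^*\|=O_p(n^{-1/2})$ and, for any deterministic unit vectors $u_n$,*
$$\sqrt n\,u_n'(\tilde\theta_2-\theta_2^*)=\sqrt n\,\mathbb P_nu_n'F_2+o_p(1),\qquad \sqrt n(\tilde\theta_1-\theta_1^*)=\sqrt n\,\mathbb P_nF_1+o_p(1).$$
*These quantities have a joint centered normal limit whenever the covariance matrix of $(u_n'F_2,F_1)$ converges.*

Finally we show that the exponent is sharp in the statistical query model of [9]. A *query* is a function $f$ of one trajectory with values in $[0,1]$. A *valid answer* at sample size $n$ is any number within
$$\max\Big\{\frac1n,\ \sqrt{\frac{Ef(1-Ef)}n}\Big\}$$
of $Ef$. An algorithm may be randomized and may choose its queries adaptively, but it sees only the answers. Since such algorithms cannot return exact values, we compare their errors. Let $\Pi$ be the orthogonal projection onto the indifference hyperplane, so that $\|\Pi w\|$ is the distance from $w$ to $\operatorname{span}(\psi^*)$.

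**Theorem 4.5.** *Let $\alpha\in[1/2,1]$.*

*(a) There are absolute constants $K$ and $c$ with the following property. Let $k\le\min(n,q)$ and $N\ge1$, suppose that $r=\lceil\log(nN)\rceil\le ck^{1/3}$, and let*
$$\tau=\frac cr\sqrt{\frac kn},\qquad 0<\rho\le c\Big(\frac{\tau}{\sqrt{\log(1/\tau)}}\Big)^{\alpha+1/2}.$$
*There is a family of laws with this value of $\rho$, satisfying (C1)–(C3), in which $\varepsilon_2$ is independent standard normal noise and the first entry of $\psi^*$ is $1$. For every algorithm that makes at most $N$ queries, there are a law in the family and valid answers for which its estimate of $\psi^*$ has error greater than $\tau/2$ with probability at least $3/4$.*

*(b) Assume (C1)–(C3), $n\geq 3$, $(k\log n/n)^{1/2}\le h\le c$ and $\rho\ge Ch^{\alpha+1/2}\ell^2$. Given a vector within $ch$ of $\psi^*$ and any $j\ge1$, an algorithm making $2qj$ queries finds, for all valid answers, a vector $w$ with $\|w-\psi^*\|\le Ch$ and $\|\Pi w\|\le(1-s^2)^jh$.*

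Take $N$ polynomial in $n$ and $q$, and $k$ at least a large multiple of $\log^3(nq)$. The thresholds in (a) and (b) then differ only by powers of $\log(nq)$. Above the threshold, the error in the direction decreases geometrically. Below it, the error remains of order $(k/n)^{1/2}$ up to a logarithm. In the family in (a), the first coordinate vector is within $2\tau$ of $\psi^*$, so the obstacle is not the lack of an initial estimate.

**Remark 4.6.** The obstacle in (a) is computational. In that family only the first $k$ covariates matter. Restricted to them, any $k$ observations that include a responder are almost surely linearly independent, while $k$ non-responders span the hyperplane. Exhaustive search therefore succeeds once the sample contains $k$ non-responders.

## 5. Discussion

Under (C1)–(C3), the oracle property of adaptive Q-learning holds for sparse effects in very high dimension and with a vanishing fraction of non-responders. For statistical query algorithms, the smoothness of the responders' law determines how small that fraction can be.

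The results have several limits. Theorem 4.5(a) is evidence about general polynomial-time algorithms, not a proof for them, and the logarithmic factors are not matched. We claim nothing for our estimator when $\rho$ is positive but below the threshold, so the inference is not uniform over all laws. When $\rho=0$, the procedure detects this and does no better than the initial method. The tuning uses $k$, $\alpha$ and, for $\alpha>1/2$, a bound $K$. Data-driven tuning and a numerical study remain to be done.

## Appendix A: Proofs

A $K$-sub-Gaussian vector satisfies $E(u'X)^{2j}\le j!K^{2j}$ and $P(|u'X|>x)\le2e^{-x^2/K^2}$ for unit $u$. Hence, if $P_1(\mathcal E)\le m$ and $m\ge h^2$, then
$$E_1|u'S|^j1_{\mathcal E}\le m\,j!\,(C\sqrt\ell)^j,\qquad j\ge1 .\tag{4}$$
To see this, split the expectation at $|u'S|=2K\sqrt\ell$. The upper part has probability at most $2h^4$, and the Cauchy–Schwarz inequality bounds its contribution by $2h^2j!K^j$.

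Define the norm $\|u\|_*=\max(\|u\|,\|u\|_1/\sqrt k)$.

**Lemma A.1.** *Let $X_1,\dots,X_M$ be independent copies of $X\in\mathbb R^q$, where $E|u'X|^j\le j!\sigma^2B^{j-2}$ for all unit $u$ and all $j\ge2$. Let $f(z)=z$ or $f(z)=|z|$, and let $y\ge k\log(eq/k)$. With probability at least $1-e^{-y}$,*
$$\sup_{\|u\|_*\le1}\Big|\frac1M\sum_if(u'X_i)-Ef(u'X)\Big|\le C\Big(\sigma\sqrt{\frac yM}+\frac{By}M\Big).$$

*Proof.* The unit ball of $\|\cdot\|_*$ lies in twice the convex hull of the $k$-sparse unit vectors [18, Lemma 3.1]. Taking $1/2$-nets of the coordinate spheres, it lies in $4\operatorname{conv}(\mathcal N)$ for a symmetric set $\mathcal N$ of at most $e^{Cy}$ unit vectors. Let $G$ be $M$ times the supremum, and let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities for convex increasing functions [14, Lemma 6.3 and Theorem 4.12] give, for $0<\lambda\le1/(32B)$,
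$$Ee^{\lambda G}\le E\exp\Big(4\lambda\sup_{\|u\|_*\le1}\Big|\sum_i\epsilon_iu'X_i\Big|\Big)\le\sum_{u\in\mathcal N}E\exp\Big(16\lambda\sum_i\epsilon_iu'X_i\Big)\le e^{Cy+CM\lambda^2\sigma^2}.$$
The last step expands the exponential and uses the moment bound. Apply Markov's inequality with $\lambda=\min\{(y/M\sigma^2)^{1/2},1/(32B)\}$. □

*Proof of Lemma 3.1.* First let $\alpha=1/2$, and put $x=3Kh\sqrt\ell/s$. Then
$$P_1(|w'S|\le t)\le P_1(|\Delta|\le h+x)+P_1(|(w-\psi^*)'S|>x)\le K(h+x)+2h .$$
This is the first bound. The second follows from (4) with $j=1$, because $|\chi(z)|\le1\{|z|\le1\}$.

Now let $\alpha>1/2$. Since $h$ is small, $a'w\ge1/(2K)$. So the law $\nu$ of $w'S$ under $P_1$ is within Hellinger distance $Ct^\alpha$ of its translate by $t$, for every $t>0$. Let $m(t)$ be the supremum of $\nu(\mathcal I)$ over half-open intervals $\mathcal I$ of length $t$. For such an interval, $\sqrt{\nu(\mathcal I+t)}\ge\sqrt{\nu(\mathcal I)}-Ct^\alpha$. Hence $m(2t)\ge2(\sqrt{m(t)}-Ct^\alpha)_+^2$, which gives
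$$\sqrt{m(t)/t}\le\sqrt{m(2t)/(2t)}+Ct^{\alpha-1/2}.$$
Double the length until it exceeds one and sum the geometric series. This yields $m(t)\le Ct$, and the first bound follows.

For the second bound, write $\chi(z)=\kappa(z)-\kappa(z+1)$, where $\kappa(z)=\sin(\pi z)1\{0\le z\le1\}$. Fix a unit vector $u$, and put $x=t/(a'w)\le2Kh$ and $f(z)=\kappa(w'z/t)u'z$ for $z\in\mathbb R^q$. Then
$$E_1\chi(w'S/t)u'S=E_1f(S)-E_1f(S+xa)+x\,(u'a)\,E_1\kappa(w'S/t+1).$$
The last term is at most $Ch^2$ in absolute value. Both $f(S)$ and $f(S+xa)$ vanish unless $|w'S|\le t$, so by (4) their second moments are at most $Ch\ell$. The inequality
$$|Pf-Qf|\le d_H(P,Q)\{(Pf^2)^{1/2}+(Qf^2)^{1/2}\}$$
bounds the difference of the first two terms by $Ch^\alpha\sqrt{h\ell}$. □

Put $c_0=1/(4K^7)$, $c_1=c_0/(8K^2)$ and $\vartheta=1/(16K^4)$, so that $s=\vartheta c_0/2$.

**Lemma A.2.** *Assume (C1) and (C2). Let $w$ be $k'$-sparse, let $t>0$ and $g\in\mathbb R^q$, and put $w_+=\mathcal T(w-st\,g/\|g\|_{(3k')})$. Then $\|w_+-w\|\le2st$. If also $\rho>0$, $\|\Pi w\|\le c_0t$ and*
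$$\big\|g-\rho E_0[\chi(w'S/t)S]\big\|_{(3k')}\le c_1\rho,\tag{5}$$
*then $\|\Pi w_+\|\le c_0(1-s^2)t$.*

*Proof.* We first record a property of thresholding. Let $x^*$ be $k$-sparse with support $T^*$, and let $T$ be the set of indices that $\mathcal T$ retains from $x$. Then $\mathcal Tx-x^*=(x-x^*)_{T\cup T^*}-x_{T^*\setminus T}$. If $k'<q$, then
$$\|x_{T^*\setminus T}\|^2\le\frac{k}{k'-k}\|x_{T\setminus T^*}\|^2\le s^4\|x-x^*\|^2 .$$
If $k'=q$, then $\mathcal Tx=x$. In both cases,
$$\|\mathcal Tx-x^*\|\le(1+s^2)\|x-x^*\| .\tag{6}$$

Let $\bar g=g/\|g\|_{(3k')}$. Let $\Omega$ be the union of the supports of $w$ and $\psi^*$ and the set retained in forming $w_+$. Then $|\Omega|\le3k'$, $\|\bar g_\Omega\|\le1$ and $w_+=\mathcal Tx$ with $x=w-st\bar g_\Omega$. As $w_+$ is a best $k'$-sparse approximation of $x$, we have $\|w_+-x\|\le\|w-x\|\le st$. This proves the first claim.

Put $e=\Pi w$, which is supported in $\Omega$. We show that
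$$\|e-st\bar g_\Omega\|\le(1-2s^2)c_0t .\tag{7}$$
If $\|e\|\le c_0t/2$, the left side is at most $3c_0t/4$ and (7) holds. Otherwise let $g^0=E_0[\chi(w'S/t)S]$. Under $P_0$ we have $w'S=e'S$. Since $|\chi(z)|\le\pi|z|$ and $z\chi(z)\ge z^2-4z^4$, conditions (C1) and (C2) give
$$\|g^0\|\le\frac{\pi K^2\|e\|}t,\qquad e'g^0\ge\frac{\|e\|^2}{K^2t}-\frac{8K^4\|e\|^4}{t^3}\ge\frac{\|e\|^2}{2K^2t}.$$
The right side of (5) is at most $\rho\|e\|/(4K^2t)$. Hence $e'g\ge\rho\|e\|^2/(4K^2t)$ and $\|g\|_{(3k')}\le4K^2\rho\|e\|/t$. It follows that $e'\bar g\ge\vartheta\|e\|\ge st$, and so
$$\|e-st\bar g_\Omega\|^2\le\|e\|^2-s^2t^2\le c_0^2t^2(1-4s^2).$$
This gives (7). Finally, apply (6) with $x^*=w-e$, which is a multiple of $\psi^*$:
$$\|\Pi w_+\|\le\|w_+-x^*\|\le(1+s^2)(1-2s^2)c_0t\le c_0(1-s^2)t .\qquad\square$$

*Proof of Theorem 4.1.* Condition on the first part of the sample, and suppose that $\|\hat\psi-\psi^*\|\le c_0h/2$. By (6), $\|w_0-\psi^*\|\le c_0h$. By the first claim of Lemma A.2,
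$$\|w_j-\psi^*\|\le c_0h+2s\sum_{i\geq 0}h_i\le3h/s\quad\text{for all }j.$$
Thus Lemma 3.1 applies to every pair $(w_j,h_j)$. Also $J\le C\ell$ and $n\ge h^{-2}$, so every batch has size at least $cn/\ell$.

*Analysis of Step 2.* Suppose that $\rho>0$. Given the earlier batches, $w_j$ is fixed. By (4) and Lemma 3.1, the vector $X=\chi(w_j'S/h_j)S$ satisfies the hypothesis of Lemma A.1 with $\sigma^2=C(\rho+h\ell^{3/2})$ and $B=C\sqrt\ell$. Take $y=nh^2+\log J$, for which $y/M\le Ch^2\ell^2$. A $3k'$-sparse unit vector has $\|u\|_*\le C$. So, except with probability $e^{-nh^2}/J$,
$$\big\|g_j-\rho E_0[\chi(w_j'S/h_j)S]\big\|_{(3k')}\le C\big(h^{\alpha+1/2}\ell+\sqrt\rho\,h\ell+h^{3/2}\ell^{7/4}+h^2\ell^{5/2}\big).$$
The first term on the right is the responders' mean, bounded by Lemma 3.1. Since $\rho$ is at least a large multiple of $h^{\alpha+1/2}\ell^2\ge h^{3/2}\ell^2$, the right side is at most $c_1\rho$. Lemma A.2 and induction give, except with probability $e^{-nh^2}$,
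$$\|\Pi w_J\|\le c_0h_J .\tag{8}$$

*The decision in Step 3.* Condition on the first two parts, assume (8) if $\rho>0$, and write $w=w_J$ and $t=h_J\le h^{3/2}$. By Lemma 3.1,
$$P_1(|w'S|\le t)\le m:=Ch^{\alpha+1/2}\sqrt\ell ,$$
and $m\ge h^2$. If $\rho=0$, the slab $\{|w'S|\le t\}$ has probability at most $m\le\eta/2$. If $\rho>0$, then (8) and Chebyshev's inequality give
$$P_0(|w'S|>t)\le K^2c_0^2\le1/2 ,\tag{9}$$
so the slab has probability at least $\rho/2\ge2\eta$. By the Chernoff bound, (i) fails with probability at most $e^{-c\eta n}\le e^{-nh^2}$.

*The linear program.* Let $\rho>0$. Define $\Lambda_0(u)$ and $\Lambda_1(u)$ as the sums of $|u'S_i|/n'$ over the non-responders and over the responders in $I$. We apply Lemma A.1 twice with $y=nh^2$.

For $X=S1\{\Delta\ne0,|w'S|\le t\}$, (4) allows $\sigma^2=Cm\ell$ and $B=C\sqrt\ell$, and gives $E|u'X|\le Cm\sqrt\ell\|u\|$. Hence, except with probability $e^{-nh^2}$,
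$$\Lambda_1(u)\le C\big(m\sqrt\ell+h\sqrt{m\ell}+h^2\sqrt\ell\big)\|u\|_*\le\frac\eta4\|u\|_*\quad\text{for all }u.\tag{10}$$

For $X=S1\{\Delta=0,|w'S|\le t\}$, we may take $\sigma^2=C\rho$ and $B=C$. For a unit vector $u\perp\psi^*$, Hölder's inequality gives
$$E_0|u'S|\ge\{E_0(u'S)^2\}^{3/2}\{E_0(u'S)^4\}^{-1/2}\ge1/(\sqrt2K^5).$$
By (9), the complement of the slab contributes at most $K^2c_0=1/(4K^5)$ to this expectation. Hence, except with probability $e^{-nh^2}$,
$$\Lambda_0(u)\ge\frac{\rho\|\Pi u\|}{4K^5}-C\sqrt\rho\,h\|u\|_*\quad\text{for all }u.\tag{11}$$

Let $v^*=\psi^*/(w'\psi^*)$, which is a positive multiple of $\psi^*$. Any other feasible point of (3) is $v^*+u$ with $u\ne0$ and $w'u=0$. We have $v^{*\prime}S_i=0$ for non-responders, and $\|v^*+u\|_1-\|v^*\|_1\ge\|u\|_1-2\sqrt k\|u\|$. By (10), the objective at $v^*+u$ exceeds its value at $v^*$ by at least
$$\Lambda_0(u)-\frac\eta4\|u\|_*+\eta\Big(\frac{\|u\|_1}{\sqrt k}-2\|u\|\Big).\tag{12}$$
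If $\|u\|_1\ge4\sqrt k\|u\|$, then (12) is at least $\eta\|u\|_*/4>0$, because $\Lambda_0\ge0$. Otherwise $\|u\|_*\le4\|u\|$. Also $|\psi^{*\prime}u|=|(\psi^*-w)'u|\le Ch\|u\|$, so $\|\Pi u\|\ge\|u\|/2$. By (11), the quantity (12) is then at least
$$\Big(\frac{\rho}{8K^5}-C\sqrt\rho\,h-3\eta\Big)\|u\|>0 .$$
Thus $v^*$ is the unique minimizer, which proves (ii). □

*Proof of Corollary 4.2.* We have $h\to0$, $h/\delta_n\to\infty$, $nh^2\to\infty$ and $h^{\alpha+1/2}\ell^2=o(\eta)$. Apply Theorem 4.1. □

*Proof of Theorem 4.4.* By Corollary 4.2 we may replace $\tilde\theta_2$ by $\theta_2^\circ$. Let $\Sigma=EWW'$, $\hat\Sigma=\mathbb P_nWW'$ and $\gamma_n=\{(p+1)/n\}^{1/2}$. Then
$$\theta_2^\circ-\theta_2^*=D'\hat\Sigma^{-1}\mathbb P_nW\varepsilon_2 .$$
For sub-Gaussian vectors, $\|\hat\Sigma-\Sigma\|=O_p(\gamma_n)$ in operator norm [23, Theorem 5.39 and Remark 5.40]. The same bound follows for the inverses.

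Let $L_n$ be a matrix with a fixed number of rows that depends only on the $(\mathbf S_{2i},A_{2i})$ and satisfies $\|L_n\|=O_p(\gamma_n)$. We claim that
$$L_n\mathbb P_nW\varepsilon_2=o_p(n^{-1/2}).\tag{13}$$
In case (a), $E\|\mathbb P_nW\varepsilon_2\|^2\le C\gamma_n^2$, so the left side is $O_p(\gamma_n^2)=o_p(n^{-1/2})$. In case (b), its conditional second moment is at most a constant times $\|L_n\|^2\|\hat\Sigma\|/n=o_p(1/n)$.

Taking $L_n=u_n'D'(\hat\Sigma^{-1}-\Sigma^{-1})$ gives the second-stage expansion. The choice $u_n=(0',\psi^{*\prime}/\|\psi^*\|)'$ gives $\|\psi_2^\circ-\psi^*\|=O_p(n^{-1/2})$.

With probability tending to one, $\psi_2^\circ$ is therefore a positive multiple of $\psi^*$. Then $|\psi_2^{\circ\prime}S_i|=\operatorname{sign}(\Delta_i)\psi_2^{\circ\prime}S_i$ for every $i$, and
$$\tilde\theta_1-\theta_1^*=(\mathbb P_nZ_1Z_1')^{-1}\big\{\mathbb P_nZ_1\varepsilon_1+\hat\Gamma\hat\Sigma^{-1}\mathbb P_nW\varepsilon_2\big\},\qquad\hat\Gamma=\mathbb P_nZ_1(D\bar Z_2)' .$$
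The matrix $\Gamma=E\hat\Gamma$ has bounded norm. Its $O(p+1)$ entries are each estimated with variance $O(1/n)$, so $\|\hat\Gamma-\Gamma\|=O_p(\gamma_n)$. Apply (13) with $L_n=\hat\Gamma\hat\Sigma^{-1}-\Gamma\Sigma^{-1}$ to obtain the first-stage expansion. The variables $u_n'F_2$ and $F_1$ are centered and have bounded third moments, so Lyapunov's theorem applies. □

*Proof of Theorem 4.5.* We begin with (a). Its hypotheses force $k$, $n$ and $r$ to be large and $\tau$ to be small.

*The family.* Let $\phi$ be the standard normal density and let $\operatorname{sinc}x=\sin(x)/x$. For small $b>0$, put $\lambda=b^{\alpha-1/2}/2$ and
$$\nu(dx)=\{1-\lambda\operatorname{sinc}(x/b)\}\,dx+\lambda\pi b\,\delta_0(dx),$$
where $\delta_0$ is the unit mass at zero. For a Schwartz function $f$ with $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$, Fourier inversion gives
$$\int f\,d\nu=\int f\,dx+\frac{\lambda b}2\int_{|\omega|>1/b}\hat f(\omega)\,d\omega .\tag{14}$$
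So $c_b=\int\phi\,d\nu$ lies in $[1,2]$. Let $\Delta$ have law $\phi\,d\nu/c_b$. Its mass at zero is continuous in $b$ and of order $b^{\alpha+1/2}$. We can therefore make this mass equal to $\rho$ with
$$b\le\frac{\tau}{8\sqrt{\log(1/\tau)}}.\tag{15}$$

Put $k_1=k-1$. Let $U$ be uniform on the unit sphere of $\mathbb R^{k_1}$, let $\tilde X\sim N(0,I_{q-k})$ and $\varepsilon_2\sim N(0,1)$, and let $A_2$ be a random sign. These variables and $\Delta$ are independent. For $\xi\in\mathbb R^{k_1}$, define
$$S=\big(\Delta-\tau\xi'U,\ \sqrt{k_1}\,U',\ \tilde X'\big)',\qquad\psi^*=\big(1,\ \tau\xi'/\sqrt{k_1},\ 0'\big)',\qquad Y_2=A_2\Delta+\varepsilon_2 .$$
Take $S_{2(1)}=1$ and first-stage data that are independent of these variables, with a fixed law. The family consists of the laws with $\|\xi\|\le2\sqrt{k_1}$.

Given $\Delta\ne0$, the density of $\Delta$ is at most $3\phi$. This gives (C1), and also (C3) for $\alpha=1/2$. Under $P_0$, the vector $S$ is the image of an isotropic vector under a matrix $B$ with range $\psi^{*\perp}$ and $B'B\succeq I$. This gives (C2).

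For (C3) with $\alpha>1/2$, let $a$ be the first coordinate vector. Up to a bounded factor, the square root of the conditional density of $\Delta$ is $\sqrt\phi+\zeta$, where
$$\zeta(x)=\sqrt{\phi(x)}\,\big\{(1-\lambda\operatorname{sinc}(x/b))^{1/2}-1\big\}.$$
Since $\operatorname{sinc}$ and its derivative are square integrable, $\|\zeta\|_{L^2}\le C\lambda\sqrt b$ and $\|d\zeta/dx\|_{L^2}\le C\lambda/\sqrt b$. A shift by $x$ therefore moves $\zeta$ in $L^2$ by at most $C\lambda\sqrt b\min(1,|x|/b)\le C|x|^\alpha$. It moves $\sqrt\phi$ by at most $C\min(1,|x|)\le C|x|^\alpha$. This proves (C3).

*A Hermite bound.* Let $H_j$ be the orthonormal Hermite polynomials. Let $G$ be an independent standard normal variable, and put $Y=A_2Y_2$, $T=\Delta-\tau G$ and $O=(T,Y)$. Note that $Y-\Delta$ is independent standard normal noise. We show that
$$a_j:=E\big[E\{H_j(G)\mid O\}^2\big]\le C^j\tau^2,\qquad j\ge1 .\tag{16}$$

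Write $E^\circ$ for expectation in the reference model with $\Delta\sim N(0,1)$, and $\gamma_O$ for the density of $\Delta$ given $O$ in that model. The density of $O$ relative to the reference model is $c_b^{-1}\int\gamma_O\,d\nu$, and $\int\gamma_O\,d\nu\ge1/2$. By Bayes' formula, $a_j\le2E^\circ N_j^2$, where $N_j=\int H_j\{(x-T)/\tau\}\gamma_O(x)\,\nu(dx)$. By (14),
$$N_j=E^\circ\{H_j(G)\mid O\}+\frac{\lambda b}2\int_{|\omega|>1/b}E^\circ\{H_j(G)e^{-i\omega\Delta}\mid O\}\,d\omega .\tag{17}$$
In the reference model, $G$ given $O$ is $N(\mu,1-R^2)$, where $\mu\sim N(0,R^2)$ and $R^2=\tau^2/(\tau^2+1/2)\le1/2$. The first term of (17) thus has second moment $R^{2j}\le2\tau^2$.

For the second term, put $z=\omega\tau$ and recall that $\Delta=T+\tau G$. We use the identity $\sqrt{j!}\,H_j(x)=E(x+i\tilde G)^j$, with $\tilde G$ standard normal. Completing the square in the conditional Gaussian integral gives
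$$\big|E^\circ\{H_j(G)e^{-i\omega\Delta}\mid O\}\big|=\frac{e^{-z^2(1-R^2)/2}}{\sqrt{j!}}\,\Big|E_{\tilde G}\{\mu-iz(1-R^2)+iR\tilde G\}^j\Big| .$$
A standard normal variable has $L^{2j}$ norm at most $\sqrt{2j}$. So the $L^2$ norm of the last display is at most
$$\frac{e^{-z^2/4}(\sqrt{8j}+|z|)^j}{\sqrt{j!}}\le(8e)^{j/2}e^{-z^2/4+|z|\sqrt{j/8}}\le C^je^{-z^2/8}.$$
By Minkowski's inequality and (15), the second term of (17) has $L^2$ norm at most $C^je^{-\tau^2/(8b^2)}\le C^j\tau$. This proves (16).

*Concentration of one query.* We expand the mean of a query in the hidden parameter, in the spirit of [8]. After averaging over the variables that do not involve $\xi$, a query is a $[0,1]$-valued function $f$ of the first entry of $S$, of $U$ and of $Y$. Its mean is
$$F(\xi)=E_U\,g(U,\xi'U),\qquad g(u,z)=Ef(\Delta-\tau z,u,Y).$$
Let $\xi\sim N(0,I_{k_1})$ and $\bar F=EF(\xi)$. Replacing $f$ by $1-f$ if necessary, assume $\bar F\le1/2$.

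Put $g_j(u)=E\,g(u,G)H_j(G)$. Since $0\le f\le1$, the Cauchy–Schwarz inequality and Parseval's identity give
$$Eg_j(U)^2\le a_j\bar F,\qquad\sum_jEg_j(U)^2\le\bar F .$$
Because $\xi'u$ is standard normal for each unit $u$, the component of $F$ in the $j$th Wiener chaos is $\Phi_j(\xi)=E_U\,g_j(U)H_j(\xi'U)$. With $\tilde U$ an independent copy of $U$,
$$E\Phi_j^2=E\,g_j(U)g_j(\tilde U)(U'\tilde U)^j .$$
For $j=1$, this is at most $Eg_1(U)^2/k_1$ by Bessel's inequality. For $j\ge2$, it is at most $Eg_j(U)^2\,E|U_1|^j$, where $U_1$ is the first entry of $U$. Moreover $E|U_1|^j$ decreases in $j$ and is at most $(j/k_1)^{j/2}$.

Hypercontractivity states that $\|\Phi_j\|_{L^r}\le(r-1)^{j/2}\|\Phi_j\|_{L^2}$ [12, Theorem 5.10]. With (16) and $r\le ck^{1/3}$, it gives
$$\Big\|\sum_{j=1}^r\Phi_j\Big\|_{L^r}\le\tau\sqrt{\bar F}\Big\{C\sqrt{r/k}+\sum_{j=2}^r\big(Cr\sqrt{j/k}\big)^{j/2}\Big\}\le Cr\tau\sqrt{\bar F/k}\le\frac1{8e}\sqrt{\bar F/n},$$
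where the last step uses the definition of $\tau$ with $c$ small. Also
$$E\Big(\sum_{j>r}\Phi_j\Big)^2\le\bar F(r/k_1)^{r/2}\le\bar Fe^{-3r}.$$
Since $n\le e^r$, Markov's inequality shows that, with probability at least $1-2e^{-r}$,
$$|F(\xi)-\bar F|\le\tfrac14\sqrt{\bar F/n}.$$
On this event $\bar F$ is a valid answer. Indeed, if $\bar F\le16/n$, the difference is at most $1/n$. Otherwise it is at most $\bar F/16$, and then $F(1-F)\ge\bar F/16$.

*Conclusion of (a).* Answer $\bar F$ whenever this is valid, and answer the true mean otherwise. Fix the internal randomness of the algorithm, and follow its run when every answer is $\bar F$. The queries and the output of this run do not depend on $\xi$. The actual run coincides with it except with probability $2Ne^{-r}\le2/n$.

By Anderson's inequality, a fixed output is within $\tau/2$ of $\psi^*$ with probability at most $P(\|\xi\|\le\sqrt{k_1}/2)\le e^{-ck}$. Also $P(\|\xi\|>2\sqrt{k_1})\le e^{-ck}$. Averaging over $\xi$ and the internal randomness proves (a).

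*Proof of (b).* Run the recursion (2) for $j$ steps, starting from $\mathcal T$ applied to the given vector. As in the proof of Theorem 4.1, every iterate is within $3h/s$ of $\psi^*$. At an iterate $w$ with bandwidth $t\le h$, estimate each entry of $E[\chi(w'S/t)S]$ by two queries. These are the positive and negative parts of that entry of $\chi(w'S/t)S$, truncated at $B=K\sqrt{2\log n}$ and divided by $B$.

Truncation changes the entry by at most $C/n$. By Lemma 3.1, each query has mean at most $\rho+Ch\sqrt\ell$. The total error in the norm $\|\cdot\|_{(3k')}$ is therefore at most
$$C\sqrt{k\log n}\,\Big\{\frac1n+\sqrt{\frac{\rho+h\sqrt\ell}n}\Big\}\le Ch\sqrt{\rho+h\sqrt\ell}\le\frac{c_1\rho}2 .$$
By Lemma 3.1, the responders contribute at most $c_1\rho/2$ as well. So (5) holds at every step, and Lemma A.2 completes the proof. □
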